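# Optimal Adversarial Attacks on Stochastic Bandits with Robust Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an adversary who corrupts rewards so that a bandit learner pulls a target arm in all but $o(T)$ of the first $T$ rounds, without knowing $T$. Zuo achieved cost $\widehat O(\sqrt{\log T})$ against UCB and Thompson sampling. That attack relies on the fact that one outlier can move an empirical mean arbitrarily far. We remove this restriction and determine the optimal cost for learners that discard outliers.

If the learner trims $\Theta(n^\beta)$ of $n$ observations, with $\beta<1$, the optimal cost has order $\sqrt{\log T}\,(\log\log T)^{1/(2-2\beta)}$. If it trims a fraction $\varepsilon$ from each end, the optimal cost is
$$\sqrt{\log T}\,\exp\Big((1+o(1))\sqrt{2\log\tfrac1{1-\varepsilon}\cdot\log\log T}\Big).$$
One attack attains all these rates without knowing how much is trimmed. A second attack shows that no consistent equivariant estimator has a larger exponent than the median. All of these learners can therefore be hijacked at cost $(\log T)^{1/2+o(1)}$.

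## 1 INTRODUCTION

A stochastic bandit learner repeatedly selects one of $K$ arms and observes a random reward from that arm. Its data depend on its own choices, so a little tampering can affect it for a long time. Jun et al. [6] quantified this: an adversary who edits the observed rewards can steer UCB to a target arm at total cost $O(\log T)$, or $\widehat O(\sqrt{\log T})$ if $T$ is known. Here $\widehat O$ hides powers of $\log\log T$. Zuo [13] obtained $\widehat O(\sqrt{\log T})$ for all $T$ simultaneously, against both UCB and Thompson sampling, and proved an $\Omega(\sqrt{\log T})$ lower bound.

Zuo's attack is tied to the empirical mean. Whenever a non-target arm is pulled, one very low reward restores a large gap between that arm and the target. Against a median or a trimmed mean, no single reward can do this. Versions of UCB with these estimators have been proposed specifically to withstand corruption [7, 11]. For them, the best horizon-free cost we know of is the $O(\log T)$ that applies to any learner with logarithmic regret [6, Proposition 1].

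Does robust estimation force the adversary back to logarithmic cost? We show that it does not, and we determine how much protection it gives.

### 1.1 Contributions

We extend the attack theorems of [13] to general estimators and prove matching lower bounds. The table lists the optimal cost for both UCB and Thompson sampling, with $x=\log\log T$. The upper bounds hold for all $T$. The lower bounds hold for infinitely many $T$ under every successful attack.

| Estimator from $n$ observations | Optimal cost divided by $\sqrt{\log T}$ |
|---|---|
| Empirical mean | $\Theta(x^{1/2})$ |
| Trim $\Theta(n^\beta)$ per side, $0<\beta<1$ | $\Theta(x^{1/(2-2\beta)})$ |
| Trim $\varepsilon n$ per side | $\exp\big((1+o(1))\sqrt{2x\log\frac1{1-\varepsilon}}\big)$ |
| Median | $\exp\big((1+o(1))\sqrt{2x\log 2}\big)$ |
| Any consistent equivariant estimator | at most $O\big(\exp\sqrt{2x\log 2}\big)$ |

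- Section 2 defines the model and the estimators.
- Section 3 gives one attack on UCB that attains the first four rows. It contains Theorem 1 of [13] as a special case, with a smaller cost.
- Section 4 shows that the same attack works against Thompson sampling.
- Section 5 gives the lower bounds. They allow the adversary to know all future randomness.
- Section 6 gives the last row, which limits what a learner can gain by changing its estimator.

### 1.2 Related Works

The model is due to Jun et al. [6]. From them we take the idea of pushing non-target arms below a lower confidence bound for the target, and the induction showing that the target remains the most pulled arm. The closest work is Zuo [13]. We use its idea of letting the corruption grow geometrically, and our lower bound starts from its comparison of indices in a late round. Liu and Shroff [8] study attacks on unknown learners. Zeng et al. [12] give optimal offline attacks with bounded rewards, where the cost is the number of injected samples.

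On the learner's side, Kapoor et al. [7] use UCB with the median, and Niss and Tewari [11] use trimmed and shorth means. Their guarantees restrict how often rewards are corrupted. Guan et al. [5] observe that one extreme early sample can defeat median-based UCB, and they add forced exploration. Lykouris et al. [10] defend against a weaker adversary who acts before seeing the chosen arm. These works do not determine the cost of keeping a robust learner on the target indefinitely.

The attack in Section 6 iterates the classical reflection argument that bounds the breakdown point of an equivariant location estimator by one half [4, 9].

## 2 PRELIMINARIES

There are $K\ge2$ arms, and arm $K$ is the target. The $i$-th pull of arm $a$ generates $X_{a,i}$. These variables are independent, and for each $a$ they are identically distributed with mean $\mu_a$. Put $\Delta_a=\mu_a-\mu_K$ and $z^+=\max\{z,0\}$.

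In round $t$ the learner selects $a_t$. The adversary sees $a_t$ and the generated reward $r_t^0$, and delivers $r_t=r_t^0-\alpha_t$. The cost is $C(T)=\sum_{t\le T}|\alpha_t|$, and $C_a(T)$ is the part spent on arm $a$. As in [6, 13], corruptions may be arbitrary real numbers, and the first $K$ rounds pull each arm once, starting with the target.

Let $N_a(t)$ count the pulls of $a$ before round $t$. Logarithms are natural, and $L(t)=\max\{e,\log t\}$. Thus $L(T)=\log T$ for $T\ge16$.

### 2.1 Estimators

An estimator $f$ maps finite real sequences to real numbers. The learner's estimate $\hat\mu_a(t)$ is $f$ applied to the rewards delivered for arm $a$ before round $t$. Write $y_{(1)}\le\dots\le y_{(n)}$ for a sorted sample.

**Definition 1.** Let $k$ be a nondecreasing integer function with $0\le k(n)<n$. The estimator $f$ *forgives at most $k$ observations* if every sample satisfies
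$$f(y_1,\dots,y_n)\le\frac1n\Big(k(n)\,y_{(n)}+\sum_{i>k(n)}y_{(i)}\Big).\tag{1}$$

The right side is the mean after the $k(n)$ lowest observations are raised to the maximum.

Our main example is the *$k$-trimmed mean*, defined for $2k(n)<n$ as the average of $y_{(k(n)+1)},\dots,y_{(n-k(n))}$. It is the empirical mean when $k=0$ and the median when $k(n)=\lfloor (n-1)/2\rfloor$. It satisfies (1) because it is at most the average of the top $n-k(n)$ observations. For the same reason, (1) holds for any rule that deletes at most $k(n)$ observations and averages the rest, such as the shorth mean.

### 2.2 A Concentration Result

The adversary uses a margin $b>0$. Let $E$ be the event that, for all $a$ and $n$,
$$\frac1n\sum_{i\le n}|X_{a,i}-\mu_a|\le b\qquad\text{and}\qquad f(X_{K,1},\dots,X_{K,n})\ge\mu_K-b .$$

**Lemma 1.** (i) Suppose rewards are $\sigma^2$-subgaussian, and $f$ is a trimmed mean or always averages at least half of the sample. If $b\ge2\sigma\sqrt{2\log(2K/\delta)}$, then $\Pr[E]\ge1-\delta$.

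(ii) Suppose rewards are integrable and $\inf_nf(X_{K,1},\dots,X_{K,n})>-\infty$ almost surely. Then $\Pr[E]\to1$ as $b\to\infty$.

Part (ii) covers every *consistent* estimator, meaning one that converges almost surely to the mean on clean data.

Both of our attacks leave the target's rewards unchanged. They use the observable quantities
$$\ell=X_{K,1}-3b,\qquad G_a=(X_{a,1}-\ell)^++2b.\tag{2}$$
On $E$ we have $\mu_K-4b\le\ell\le\mu_K-2b$. With the triangle inequality, this gives
$$\hat\mu_K(t)\ge\ell+b,\qquad 2b\le G_a\le\Delta_a^++7b,\qquad \sum_{i\le n}\big[(X_{a,1}-\ell)^++|X_{a,i}-X_{a,1}|\big]\le nG_a.\tag{3}$$

## 3 ATTACK STRATEGY AGAINST UCB

### 3.1 UCB

For $t>K$, UCB pulls an arm maximizing $\hat\mu_a(t)+c\sqrt{\log t/N_a(t)}$, where $c>0$ and ties are broken arbitrarily. The learner in [6, 13] uses the empirical mean and $c=3\sigma$.

Our upper bounds use only the following consequence of this rule, which holds on $E$ by (3):
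$$a_t=a\ne K,\ t>K\quad\Longrightarrow\quad\hat\mu_a(t)\ge\ell-c\sqrt{\log t/N_a(t)}.\tag{4}$$

### 3.2 Adversarial Attack Strategy

A robust estimator may ignore the largest corruptions, so the adversary must spread them over many pulls. The adversary does not know how many are needed. Algorithm 1 therefore caps the main term $u_n$ of each corruption, as well as its total over each dyadic block of pulls.

> **Algorithm 1** (inputs $b$ and $c$). Suppose round $t$ is the $n$-th pull of an arm $a\neq K$. The sequences $u$ and $v$ are kept separately for each arm.
>
> 1. Set $L_n=L(t)$ and $x_n=\log L_n$. Let $M$ be the largest power of two with $M\le n$.
> 2. Set
> $$u_n=\min\Big\{6c\,x_n\sqrt{L_n/M},\ \ 3c\sqrt{ML_n}-\sum_{M\le i<n}u_i\Big\},\qquad v_n=c\sqrt{L_n}\,e^{-x_n^{1/3}}.$$
> 3. Deliver $r_t=\min\{r_t^0,\ \ell-G_a-u_n-v_n\}$.

The algorithm uses neither $T$, nor the means, nor $k$.

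**Theorem 1.** Let the learner run UCB with an estimator that forgives at most $k$ observations, and let the adversary run Algorithm 1. On $E$, the following holds for every $T\ge16$. Put $x=\log\log T$. If arm $a\ne K$ is pulled $n_a\ge1$ times in the first $T$ rounds, then
$$n_a\le24\,(k(n_a)+1)\,x,\tag{5}$$
$$C_a(T)\le2\Delta_a^++14b+c\sqrt{\log T}\,\big(13\sqrt{n_a}+n_ae^{-x^{1/3}}\big).\tag{6}$$
Moreover, with $C_0=2\sum_a\Delta_a^++14Kb$:

**(a)** If $k(n)+1\le An^\beta$ for all $n$, where $0\le\beta<1$, then $n_a\le(24Ax)^{1/(1-\beta)}$ and
$$C(T)\le C_0+O_{A,\beta}\big(Kc\sqrt{\log T}\;x^{1/(2-2\beta)}\big).$$

**(b)** If $k(n)\le\varepsilon n+1$ for all $n$, where $0<\varepsilon<1$, put $\gamma=\log\frac1{1-\varepsilon}$ and $W=\exp(\sqrt{2\gamma x}+4x^{1/3})$. Then $n_a=O_\varepsilon(W)$ and
$$C(T)\le C_0+O_\varepsilon\big(Kc\sqrt{\log T}\;W\big).$$

*Proof Sketch.* An arm with $n$ observations is pulled again only when $c\sqrt{n\log t}$ reaches the sum of the $u_i+v_i$ that the estimator has not forgiven. While $\log\log t$ is much smaller than $n/(k(n)+1)$, the forgiven $u_i$ are too small to matter. Then $\log\log t$ at least doubles whenever $n$ doubles, which gives (5).

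If a constant fraction is forgiven, the terms $v_i$ take over. Multiplying $n$ by about $e^\gamma$ then multiplies $\log t$ by nearly $n$. Hence $\log\log t$ is at least about $(\log n)^2/(2\gamma)$. The full proof is in Appendix A.

**Remark 1.** For the learner of [13], Lemma 1 and part (a) give, with probability $1-\delta$, $O(\log\log T)$ pulls of each non-target arm and cost
$$2\sum_a\Delta_a^++O\big(K\sigma\sqrt{\log(K/\delta)}+K\sigma\sqrt{\log T\log\log T}\big).$$
The bound proved in [13] multiplies both $K\sigma\sqrt{\log T}$ and $\sum_a\Delta_a^+$ by $\log\log T$. By part (a), a budget of that order suffices even if the learner discards $\sqrt n$ observations of its choice.

## 4 ATTACK STRATEGY AGAINST THOMPSON SAMPLING

### 4.1 Thompson Sampling

We use the Gaussian version from [1, 13], with the estimator $f$ in place of the mean. For $t>K$, the learner pulls an arm maximizing $\hat\mu_a(t)+Z_{a,t}/\sqrt{N_a(t)}$. The $Z_{a,t}$ are independent standard Gaussians.

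### 4.2 Adversarial Attack Strategy

Algorithm 1 applies without change.

**Theorem 2.** Let the learner run Thompson sampling with an estimator that forgives at most $k$ observations. Fix $\delta\in(0,1)$, and run Algorithm 1 with $c=4$ and $b\ge4\sqrt{\log(4K/\delta)}$. With probability at least $\Pr[E]-\delta$, all conclusions of Theorem 1 hold for every $T\ge16$.

The extra difficulty is that the target's sampled index can fall below its estimate. Appendix B shows that the target has enough observations for (4) to hold anyway.

## 5 LOWER BOUNDS ON ATTACK COST

In this section rewards are $\mathcal N(\mu_a,\sigma^2)$ with $\sigma>0$, and $m\ge1$ arms have $\Delta_a>0$. The learner uses a $k$-trimmed mean in either UCB or Thompson sampling. For Thompson sampling, set $c=4$.

Call an infinite sequence of corruptions *successful* if it results in $N_K(T)/T\to1$. The corruptions may have either sign, may affect any arm, and may depend on all future randomness.

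**Theorem 3.** Almost surely, every successful sequence of corruptions satisfies the following.

**(a)** If $k(n)+1\ge n^\beta/A$ for all $n$, where $A\ge1$ and $0\le\beta<1$, then
$$\limsup_{T\to\infty}\frac{C(T)}{\sqrt{\log T}\,(\log\log T)^{1/(2-2\beta)}}\ge\kappa\,mc,$$
where $\kappa>0$ depends only on $A$ and $\beta$.

**(b)** If $\liminf k(n)/n\ge\varepsilon>0$, then for each $0<\rho<\sqrt{2\log\frac1{1-\varepsilon}}$ there are infinitely many $T$ with
$$C(T)\ge\sqrt{\log T}\,\exp\big(\rho\sqrt{\log\log T}\big).$$

*Proof Sketch.* The most recent corruptions of an arm can all be trimmed away. The arm must therefore be held down by older corruptions, which the adversary has already paid for. Paying far ahead is expensive at the time of payment. Paying only slightly ahead lets the number of observations $n$ grow, and holding down $n$ observations costs about $\sqrt{n\log t}$. Appendix C shows that no balance of these costs beats Theorem 1.

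**Remark 2.** Part (a) matches Theorem 1(a) up to a constant, including the factor $K$ when a constant fraction of the arms are better than the target. Part (b) matches the leading constant in the exponent of Theorem 1(b). In particular, cost $\widehat O(\sqrt{\log T})$ is achievable if $k(n)=O(n^\beta)$ for some $\beta<1$, and impossible if $k(n)=n^{1-o(1)}$.

**Remark 3.** These differences come entirely from the unknown horizon. If $T$ is known, the adversary can make each non-target arm's first reward smaller than $\ell-c\sqrt{\log T}$. By (4), that arm is not pulled again by round $T$, however much the learner trims.

## 6 DEFENSES WITH EQUIVARIANT ESTIMATORS

A learner might hope to do better with an estimator that is not a trimmed mean. Call $f$ *equivariant* if it is invariant under permutations and
$$f(h\pm y_1,\dots,h\pm y_n)=h\pm f(y_1,\dots,y_n)$$
for every real $h$ and either common sign. No monotonicity or continuity is required. Examples include the Hodges–Lehmann estimator and M-estimators with an even loss and symmetric tie-breaking.

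Every equivariant estimator returns the center of a symmetric sample. The next attack makes the sample symmetric each time its size doubles.

> **Algorithm 2** (inputs $b$ and $c$). Treat each arm $a\ne K$ separately. Stage $0$ is its first pull, and stage $j\ge1$ consists of pulls $2^{j-1}+1,\dots,2^j$.
>
> 1. When stage $j$ begins, in round $s_j$, set $D_j=G_a+c\sqrt{L(s_j)}$.
> 2. If $j=0$, set $d_1=D_0$. Otherwise set $d_{2^{j-1}+i}=2D_j-d_i$ for $1\le i\le2^{j-1}$.
> 3. At the $n$-th pull, deliver $\min\{\ell,X_{a,1}\}-d_n$.

**Theorem 4.** Let the learner run UCB with any equivariant estimator, and let the adversary run Algorithm 2. Put $W_*=\exp\sqrt{2\log2\cdot\log\log T}$. On $E$, for every $T\ge16$, each non-target arm is pulled at most $2W_*$ times in the first $T$ rounds, and
$$C(T)\le2\sum_a\Delta_a^++14Kb+6Kc\sqrt{\log T}\;W_* .$$
For Thompson sampling, with $b$ and $c$ as in Theorem 2, the same holds with probability at least $\Pr[E]-\delta$.

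By Theorem 3(b) with $\varepsilon=1/2$, the median attains this exponent. It is thus a best defense among consistent equivariant estimators, to first order in the exponent.

## 7 CONCLUSION

The $(\log T)^{1/2+o(1)}$ vulnerability of UCB and Thompson sampling persists under robust estimation. Discarding outliers changes only the lower-order factor. We determined this factor up to constants for polynomial trimming, and to first order in the exponent for proportional trimming.

The results concern exploration terms that depend on the round and the number of observations. They do not cover forced exploration, bonuses that grow with the sample variance, or bounded post-attack rewards.

# Supplementary Materials

## A PROOFS: ATTACK STRATEGY AGAINST UCB

*Proof of Lemma 1.* For a fixed arm, the averages $Y_n=\frac1n\sum_{i\le n}|X_{a,i}-\mu_a|$ form a reverse martingale [3]. For $\lambda>0$, Doob's maximal inequality gives
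$$\Pr[\sup_nY_n>b/2]\le e^{-\lambda b/2}\,\mathbb E e^{\lambda Y_1}\le2e^{-\lambda b/2+\lambda^2\sigma^2/2}.$$
At $\lambda=b/(2\sigma^2)$ this is at most $\delta/K$. So with probability at least $1-\delta$, all arms have $\sup_nY_n\le b/2$.

An average of at least half of the observations is at least $\mu_a-2Y_n$. A trimmed mean is at least the average of the lowest $n-k(n)>n/2$ observations, so it obeys the same bound. This proves (i). Part (ii) follows because $\sup_nY_n<\infty$ almost surely, by the strong law. ∎

The rest of this appendix is deterministic and uses only (1), (3) and (4). Fix $a\ne K$, write $G=G_a$, and let $t_n$ be the round of its $n$-th pull.

The sequences $L_n$ and $x_n\ge1$ are nondecreasing. By construction, the sum of the $u_i$ in a block up to pull $n$ is at most $3c\sqrt{ML_n}$. Hence every $u_n$ is nonnegative. The sequence $v_n$ is nondecreasing because $z/2-z^{1/3}$ increases for $z\ge1$.

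**Lemma 2.** If pull $n+1$ occurs, where $n\ge1$, there is a set $I\subseteq\{1,\dots,n\}$ of size $n-k(n)$ with
$$nG+\sum_{i\in I}(u_i+v_i)\le c\sqrt{n\log t_{n+1}}\le c\sqrt{nL_{n+1}}.\tag{7}$$

*Proof.* Let $I$ index the $n-k(n)$ largest delivered rewards. The $i$-th delivered reward is at most $\ell-G-u_i-v_i\le\ell-G$. So (1) gives
$$\hat\mu_a(t_{n+1})\le\ell-G-\frac1n\sum_{i\in I}(u_i+v_i).$$
Combine this with (4) at round $t_{n+1}$. ∎

**Lemma 3.** If $M\ge2$ is a power of two and pull $2M$ occurs, then
$$x_{2M}\ge\min\Big\{2x_M,\ \frac{M}{6(k(2M)+1)}\Big\}.$$

*Proof.* Write $k=k(2M)$ and suppose $x_{2M}<M/(6(k+1))$. For $M\le n<2M$, put
$$w_n=6cx_n\sqrt{L_n/M},\qquad U_n=\sum_{M\le i\le n}u_i,\qquad U_{M-1}=0.$$
Then $(k+1)w_n\le c\sqrt{ML_n}$, and $u_i\le w_n$ for $M\le i\le n$.

Apply (7) with $n-1$ observations. Its set $I$ omits at most $k$ indices, so $U_{n-1}\le c\sqrt{2ML_n}+kw_n$. Therefore
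$$U_{n-1}+w_n\le(\sqrt2+1)c\sqrt{ML_n}<3c\sqrt{ML_n}.$$
The block cap is thus inactive, and $u_n=w_n$ throughout the block.

Since $U_n\le3c\sqrt{ML_n}$, we have $u_n\ge(2x_M/M)U_n$. Hence $U_{n-1}\le e^{-2x_M/M}U_n$. Applying this for $n=3M/2,\dots,2M-1$ gives
$$3c\sqrt{ML_{2M}}\ge U_{2M-1}\ge e^{x_M}U_{3M/2-1}\ge e^{x_M}\frac M2w_M\ge3c\,e^{x_M}\sqrt{ML_M}.$$
Taking logarithms gives $x_{2M}\ge3x_M$. ∎

**Lemma 4.** Suppose $k(n)\le\varepsilon n+1$ for all $n$. If the arm is pulled $N\ge1$ times by round $T\ge16$, then
$$\log N\le\sqrt{2\gamma x}+4x^{1/3}+O_\varepsilon(1),$$
where $x=\log\log T$ and $\gamma=\log\frac1{1-\varepsilon}$.

*Proof.* Let $\eta=e^{-x^{1/3}}\le1/e$, and define
$$m_0=\lceil3e^\gamma\eta^{-4}\rceil,\qquad m_{j+1}=\lceil(1+\eta)e^\gamma m_j\rceil+1.$$
Since $m_j\ge1/\eta$,
$$e^\gamma m_j\le m_{j+1}\le(1+3\eta)e^\gamma m_j\le3e^\gamma m_j.$$

Suppose $m_{j+1}\le N$, and apply (7) with $n=m_{j+1}-1$. The set $I$ has at least $(1-\varepsilon)n-1\ge(1+\eta)m_j-1$ elements. At least $\eta m_j$ of them satisfy $i\ge m_j$, and each of these has $v_i\ge c\eta\sqrt{L_{m_j}}$. Thus $\eta^2m_j\sqrt{L_{m_j}}\le\sqrt{nL_{m_{j+1}}}$, and
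$$\frac{L_{m_{j+1}}}{L_{m_j}}\ge\frac{\eta^4m_j}{3e^\gamma}\ge e^{\gamma j}.$$

If $N<m_0$, the lemma is immediate. Otherwise choose $J$ with $m_J\le N<m_{J+1}$. Multiplying the last inequality over $j<J$ gives $x\ge\gamma J(J-1)/2$, so $J\le1+\sqrt{2x/\gamma}$. Consequently
$$\log N\le\log m_0+(J+1)(\gamma+3\eta)\le4x^{1/3}+\sqrt{2\gamma x}+O_\varepsilon(1),$$
where the last step uses that $\eta\sqrt x$ is bounded. ∎

*Proof of Theorem 1.* Let $N=n_a$. We claim that every power of two $M\le N$ satisfies
$$x_M\ge\frac M{12(k(M)+1)}.$$
This holds for $M=1,2$ because $x_M\ge1$. Lemma 3 and the monotonicity of $k$ carry it from $M$ to $2M$. The largest such $M$ has $N<2M$, and (5) follows.

The $i$-th corruption is nonnegative and at most $(X_{a,i}-\ell)^++G+u_i+v_i$. By (3),
$$C_a(T)\le2NG+\sum_{i\le N}u_i+\sum_{i\le N}v_i.$$
The three terms are bounded as follows.

- By (7), $(N-1)G\le c\sqrt{N\log T}$. Hence $2NG\le2G+2c\sqrt{N\log T}$.
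- Summing the block caps gives $\sum_iu_i\le3c\sqrt{N\log T}/(1-2^{-1/2})\le11c\sqrt{N\log T}$.
- Monotonicity gives $\sum_iv_i\le Nc\sqrt{\log T}\,e^{-x^{1/3}}$.

Together with $G\le\Delta_a^++7b$, these prove (6).

In case (a), inequality (5) gives $N^{1-\beta}\le24Ax$. Then $Ne^{-x^{1/3}}=O_{A,\beta}(1)$, and summing (6) over the arms proves the claim. In case (b), the bracket in (6) is at most $14N$, and Lemma 4 completes the proof. ∎

## B PROOFS: ATTACK STRATEGY AGAINST THOMPSON SAMPLING

Let $\zeta(t)=\sqrt{2\log(\pi^2Kt^2/(3\delta))}$. Let $E_1$ be the event that $|Z_{a,t}|\le\zeta(t)$ for all $a$ and $t$. The Gaussian tail bound and a union bound give $\Pr[E_1]\ge1-\delta$. For $b\ge4\sqrt{\log(4K/\delta)}$ we have $\zeta(t)\le2\sqrt{\log t}+b/2$.

The next lemma applies to both attacks.

**Lemma 5.** Take $b$ and $c=4$ as in Theorem 2. Consider an attack that leaves the target unchanged and has the following property: whenever (4) has held in all rounds before $t$,
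$$N_a(t)\le1+2(c/G_a)^2\log t\quad\text{for all }a\ne K.\tag{8}$$
Then, on $E\cap E_1$, implication (4) holds in every round.

*Proof.* Suppose $a\ne K$ is pulled in round $t>K$ and $N_K(t)\ge N_a(t)$. Comparing the sampled indices and using (3),
$$\hat\mu_a(t)\ge\hat\mu_K(t)-\frac{2\zeta(t)}{\sqrt{N_a(t)}}\ge\ell-4\sqrt{\frac{\log t}{N_a(t)}}.$$
So (4) holds in that round.

Now let $t$ be the first round in which (4) fails, and let $a=a_t$. Then $N_a(t)\ge N_K(t)+1\ge2$. By (8) and (3), every non-target count is at most
$$1+\frac{8\log t}{b^2}\le1+\frac{\log t}{2\log(4K)}.$$
Since $N_a(t)\ge2$, this forces $t\ge16K^2$. The same bound applies to $N_K(t)+1$. Summing over the arms gives $t\le K(1+\log t)\le2K\sqrt t$, so $t\le4K^2$. This is a contradiction. ∎

*Proof of Theorem 2.* Suppose (4) has held before round $t$. If $N_a(t)\ge2$, apply (7) with $n=N_a(t)-1$. This gives $n\le(c/G_a)^2\log t$, so Algorithm 1 has property (8). By Lemma 5, implication (4) always holds on $E\cap E_1$. The proof of Theorem 1 then applies without change. ∎

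## C PROOFS: LOWER BOUNDS

### C.1 Properties of Trimmed Means

**Lemma 6.** Let $f$ be a $k$-trimmed mean. Almost surely, for each $\eta>0$ there are $\eta_0>0$ and $n_0$ such that, for every arm $a$, every $n\ge n_0$ and every $y\in\mathbb R^n$,
$$\sum_{i\le n}|y_i-X_{a,i}|\le\eta_0n\quad\Longrightarrow\quad|f(y)-\mu_a|\le\eta.$$

*Proof.* Let $Q$ be the quantile function of $\mathcal N(\mu_a,\sigma^2)$. The empirical quantile functions of an integrable i.i.d. sequence converge almost surely to the population quantile function in $L^1(0,1)$. This is the strong law in the Wasserstein-1 distance [2]. Work on this event.

It suffices to show that $f(y)\to\mu_a$ along any sequence of samples with $n\to\infty$ and $\frac1n\sum_i|y_i-X_{a,i}|\to0$. Sorting does not increase $\ell_1$ distance, so the empirical quantile functions $Q_y$ also converge to $Q$ in $L^1$. They are monotone and $Q$ is continuous, so the convergence is uniform on $[1/4,3/4]$.

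With $q=k(n)/n$, the value $f(y)$ is the average of $Q_y$ over $[q,1-q]$. By symmetry, the average of $Q$ over this interval is $\mu_a$. If $q\le1/4$, the two averages differ by at most $2\|Q_y-Q\|_1$. Otherwise they differ by at most $\sup_{[1/4,3/4]}|Q_y-Q|$. Both bounds tend to zero. ∎

Fix $\lambda\in(0,1)$ and put $k'(n)=\lfloor\lambda k(n)\rfloor$. The next lemma bounds a trimmed mean from below without using its last $k'(n)$ observations.

**Lemma 7.** For every real $\mu$ and every $y\in\mathbb R^n$,
$$\mu-f(y)\le\frac2{(1-\lambda)n}\sum_{i\le n-k'(n)}|y_i-\mu|.$$

*Proof.* Write $k=k(n)$ and $k'=k'(n)$. The value $f(y)$ is at least the average of $y_{(k'+1)},\dots,y_{(n-k)}$. This average has $n-k-k'\ge(1-\lambda)n/2$ terms. Moreover,
$$\sum_{i=k'+1}^{n-k}(\mu-y_{(i)})\le\sum_{i>k'}(\mu-y_{(i)})^+=\min_{|I|=n-k'}\sum_{i\in I}(\mu-y_i)^+\le\sum_{i\le n-k'}|y_i-\mu|.$$
Dividing by the number of terms proves the lemma. ∎

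### C.2 The Adversary Must Pay in Advance

Write the learner's index as $\hat\mu_a(s)+\xi_a(s)/\sqrt{N_a(s)}$. Here $\xi_a(s)=c\sqrt{\log s}$ for UCB, and $\xi_a(s)=Z_{a,s}$ for Thompson sampling. Almost surely, the following hold for all arms and all large $t$.

- **(F1)** $|\xi_a(s)|\le c\sqrt{\log t}$ for all $s\le t$.
- **(F2)** At least $t/5$ rounds $s\in(t/2,t]$ have $\xi_a(s)\ge0$.
- **(F3)** At least $\sqrt t$ rounds $s\in(t/2,t]$ have $\xi_a(s)\ge\frac c8\sqrt{\log t}$.

These are immediate for UCB. For Thompson sampling, where $c=4$, they follow from Gaussian and binomial tail bounds and the Borel–Cantelli lemma. In particular, the count in (F3) is binomial with mean $t^{7/8-o(1)}$.

Fix an outcome on which (F1)–(F3) and Lemma 6 hold, and on which $\sup_n\frac1n\sum_{i\le n}|X_{a,i}-\mu_a|<\infty$ for all $a$. This event has probability one and does not depend on the attack. Everything below is deterministic.

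Fix a successful sequence of corruptions. We may assume $C(T)=o(\log T)$, since otherwise both conclusions of Theorem 3 are immediate. Fix an arm $a$ with $\Delta_a>0$, and let $S_n$ be the cost spent on its first $n$ pulls. Put $h=(1-\lambda)c/20$.

**Lemma 8.** For every large $t$ there is a round $s\in(t/2,t]$ such that $n=N_a(s)$ satisfies
$$S_{n-k'(n)}\ge h\sqrt{n\log t}.\tag{9}$$

*Proof.* We first show that $N_a(t)=o(\log t)$. Since $N_K(s)\sim s$, Lemma 6 and (F1) imply that the target's index tends to $\mu_K$. By success and (F2), for large $t$ some round $s\in(t,2t]$ pulls the target and has $\xi_a(s)\ge0$. In that round,
$$\hat\mu_a(s)\le\mu_K+o(1)<\mu_a-\Delta_a/2.$$
Lemma 6 with $\eta=\Delta_a/2$ then gives
$$N_a(t)\le N_a(s)\le\max\{n_0,\,C(2t)/\eta_0\}=o(\log t).$$

Next let $\bar\mu=1+\max_{a'}\mu_{a'}$. Consider a round $s\le t$ whose pulled arm already has at least $\log^2t$ observations. For large $t$, Lemma 6 and (F1) show that this arm's index is at most $\bar\mu$. Hence all indices in that round are at most $\bar\mu$.

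There are at most $K(\log^2t+1)<\sqrt t$ other rounds. By (F3), some $s\in(t/2,t]$ therefore satisfies
$$\hat\mu_a(s)+\frac c8\sqrt{\frac{\log t}n}\le\bar\mu,\qquad n=N_a(s).$$
Lemma 7 with $\mu=\mu_a$ and the triangle inequality now give
$$\frac c8\sqrt{\frac{\log t}n}\le O(1)+\frac{2S_{n-k'(n)}}{(1-\lambda)n},$$
where the $O(1)$ term does not depend on $t$. The left side tends to infinity because $n=o(\log t)$. This proves (9). ∎

By (9), the cost spent on arm $a$ is unbounded, so the arm is pulled infinitely often. Define $\nu_0=1$, and let $\nu_{j+1}$ be the least $n$ with $n-k'(n)>\nu_j$. It exists because $k'(n)<n/2$, and it satisfies
$$\nu_{j+1}\ge\nu_j+1+k'(\nu_{j+1}).\tag{10}$$
Let $\tau_j$ be the round of pull $\nu_j$, and put
$$z_j=\log\log(2\tau_j),\qquad\phi_a(z)=e^{-z/2}\,C_a(\exp(e^z)).$$
Thus $\phi_a(\log\log T)=C_a(T)/\sqrt{\log T}$, where $T$ may be any large real number.

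**Lemma 9.** For all large $j$ and all $z\ge z_j$,
$$\phi_a(z)\ge\frac h2\sqrt{\nu_j}\;e^{(z_{j+1}-z)/2}.\tag{11}$$

*Proof.* Apply Lemma 8 with $t=\max\{2\tau_j,\tau_{j+1}\}$. Since $s>\tau_j$, we have $n\ge\nu_j$.

If $t=2\tau_j$, all $n$ pulls precede round $2\tau_j$. Otherwise $s\le\tau_{j+1}$, so $n<\nu_{j+1}$ and hence $n-k'(n)\le\nu_j$. In both cases,
$$C_a(2\tau_j)\ge S_{n-k'(n)}\ge h\sqrt{\nu_j\log\tau_{j+1}}\ge\frac h2\sqrt{\nu_j}\,e^{z_{j+1}/2}.$$
The claim follows because $C_a$ is nondecreasing. ∎

### C.3 Polynomial Trimming

*Proof of Theorem 3(a).* Take $\lambda=1/2$, so that $h=c/40$. Put $p=1/(1-\beta)$ and $\kappa_1=(1-\beta)/(4A)$.

Since $k'+1\ge(k+1)/2$, inequality (10) gives $\nu_{j+1}\ge\nu_j+\nu_j^\beta/(2A)$. The right side is at most $2\nu_j$, so the mean value theorem yields
$$\nu_{j+1}^{1-\beta}-\nu_j^{1-\beta}\ge(1-\beta)(2\nu_j)^{-\beta}\frac{\nu_j^\beta}{2A}\ge\kappa_1.$$
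Hence $\nu_j\ge(\kappa_1j)^p$.

Let $Z$ be large and $J=Z/(8p)$. Call $z\in[Z/2,Z]$ *cheap for $a$* if $\phi_a(z)<\frac h2(\kappa_1J)^{p/2}$. For large $Z$, Lemma 9 applies to every interval $[z_j,z_{j+1})$ that meets $[Z/2,Z]$. By (11), a cheap point in such an interval satisfies $z_{j+1}-z<p\log(J/j)$. The cheap points therefore have total length at most
$$p\sum_{1\le j\le J}\log(J/j)\le p\int_0^J\log(J/u)\,du=pJ=Z/8.$$

This holds for each of the $m$ arms with $\Delta_a>0$. By averaging, some $z\in[Z/2,Z]$ is cheap for at most half of them. For $T=\exp(e^z)$,
$$C(T)\ge\frac{mh}4(\kappa_1J)^{p/2}\sqrt{\log T}\ge\frac{mc}{160}\Big(\frac{\kappa_1}{8p}\Big)^{p/2}\sqrt{\log T}\,(\log\log T)^{p/2}.$$
Rounding $T$ down to an integer preserves this inequality. Letting $Z\to\infty$ completes the proof. ∎

### C.4 Proportional Trimming

*Proof of Theorem 3(b).* Suppose that $C(T)<\sqrt{\log T}\exp(\rho\sqrt{\log\log T})$ for all large $T$. Choose $\lambda<1$ and $g$ with
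$$\rho^2/2<g<\log\frac1{1-\lambda\varepsilon}.$$
By (10), $\nu_j\le(1-\lambda\varepsilon+o(1))\nu_{j+1}$. Hence $\liminf_j(\log\nu_j)/j>g$. Taking $z=z_j$ in (11) gives, for all large $j$,
$$gj+z_{j+1}-z_j\le2\rho\sqrt{z_j}.\tag{12}$$

In particular $\sqrt{z_{j+1}}\le\sqrt{z_j}+\rho$, so $R=\limsup_j\sqrt{z_j}/j$ is finite. Inequality (12) now gives $z_{j+1}-z_j\le(2\rho R-g+o(1))j$. Sum over $j$, divide by $j^2$, and take the upper limit. The result is $R^2\le\rho R-g/2$. Therefore
$$g\le2R(\rho-R)\le\rho^2/2,$$
which contradicts the choice of $g$. ∎

## D PROOFS: EQUIVARIANT ESTIMATORS

*Proof of Theorem 4.* Fix $a\ne K$, and write $G=G_a$ and $\ell_a=\min\{\ell,X_{a,1}\}$. The $D_j$ are positive and nondecreasing. By induction, $0\le d_i\le2D_j$ for all $i\le2^j$.

After stage $j$, the delivered sample $y$ is symmetric about $w=\ell_a-D_j$. Equivariance gives $f(y)=f(2w-y)=2w-f(y)$, so $f(y)=w$. If stage $j+1$ begins, then (4) at round $s_{j+1}$ and $\ell_a\le\ell$ imply
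$$G+c\sqrt{L(s_j)}=D_j\le c\sqrt{2^{-j}\log s_{j+1}}.\tag{13}$$
In particular, $L(s_{j+1})\ge2^jL(s_j)$.

An arm not yet pulled costs nothing, so let $J\ge0$ be the last stage begun by round $T$. Multiplying the last inequality over $j<J$ gives $\log T\ge2^{J(J-1)/2}$. Hence $J\le1+\sqrt{2\log\log T/\log2}$. The number of pulls $N$ thus satisfies $N\le2^J\le2W_*$.

The $i$-th corruption has absolute value at most $(X_{a,1}-\ell)^++|X_{a,i}-X_{a,1}|+d_i$. The $d_i$ are nonnegative, and by symmetry $\sum_{i\le2^J}d_i=2^JD_J$. So (3) gives
$$C_a(T)\le NG+2^JD_J\le2^{J+1}G+2^Jc\sqrt{\log T}.$$
If $J=0$, the right side is $2G+c\sqrt{\log T}$. If $J\ge1$, then (13) gives $G\le c\sqrt{\log T}$, and the right side is at most $3\cdot2^Jc\sqrt{\log T}$. In both cases,
$$C_a(T)\le2\Delta_a^++14b+6c\sqrt{\log T}\,W_*.$$
Summing over the arms proves the theorem for UCB.

For Thompson sampling, suppose (4) has held before round $t$. Property (8) is trivial for an arm with $N_a(t)\le1$. Otherwise let $J\ge1$ be its last stage begun before $t$. Inequality (13) with $j=J-1$ gives
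$$N_a(t)\le2^J\le2(c/G)^2\log t.$$
So Algorithm 2 has property (8). By Lemma 5, implication (4) always holds on $E\cap E_1$, and the argument for UCB applies. ∎
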